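# Working-Set Exchanges under Determinant Tests: Diameter Bounds for Polyhedral Feasible Sets

Claude

*Autonomous unpublished manuscript*

***Abstract*—The feasible SQP algorithm of Luo, Chen, Luo and Zhu accepts a working set when the Gram determinant of its gradients passes a threshold. For linear constraints that define a simple pointed polyhedron in $R^n$, we bound the number $D$ of single exchanges needed to connect two vertex working sets. With unit normals, a threshold $\varepsilon$ gives $D=O(n\varepsilon^{-1/2}\log(n/\varepsilon))$, and $D=\Omega(n+\sqrt{n/\varepsilon})$ can occur. For a test on ratios of Gram determinants, the local $\delta$-distance property, we prove $D=O(n^2/\delta)$. Unbounded examples show that this is optimal when $\delta\le 1/(4\lceil\sqrt n\rceil)$. The same argument gives $D=O(n^2\log\log n)$ for every totally unimodular pointed polyhedron, improving the bound $O(n^3\log n)$ of Dadush and Hähnle; order $n^2$ is known to be necessary. The upper bounds assert that short paths exist. They are not iteration bounds for a particular algorithm.**

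***Index Terms*—Working set, Equality constrained sub-problem, Determinant test, Polyhedral diameter, Totally unimodular matrix**

## I. Introduction

We study the linearly constrained program

$$\min\ f(x)\quad s.t.\quad x\in P=\{x\in R^n\mid a_j^Tx\le b_j,\ j\in I=\{1,\dots,m\}\}.\tag{1}$$

Several SQP methods replace the inequality constrained sub-problem by one in which only the constraints of a working set $J\subseteq I$ appear, as equalities [1, 2]. Write $A_J=(a_j,\ j\in J)$ and $G_J=A_J^TA_J$. Step 1 of the algorithm in [1] halves an activity tolerance until $\det G_J$ is at least that tolerance. Lemma 2.1 of [1] then keeps the tolerance away from zero.

Such a test makes each sub-problem solvable. We ask what it implies about the number of working sets that must be visited. Suppose that active normals are always linearly independent, so that each vertex of $P$ has a working set of exactly $n$ constraints. Let $D(P)$ be the least number of single exchanges that suffices to connect any two of these sets through vertices. This is the diameter of the graph of $P$.

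We use four measures, with $J$ ranging over the vertex working sets. For unit normals, put

$$\varepsilon(P)=\min_J\det G_J,\qquad \delta(P)=\min_{J,\ i\in J}\Big(\frac{\det G_J}{\det G_{J\setminus i}}\Big)^{1/2},\qquad \chi(P)=\max_J\|A_J\|_2\|A_J^{-1}\|_2 .$$

For any scaling of the normals, put

$$\kappa(P)=\max_{J,\ i\in J,\ j\in I}|(A_J^{-1}a_j)_i| .$$

The first measure is the one tested in [1]. At a vertex, Step 1 can accept only the active set, so its smallest tolerance over the vertices is at most $\varepsilon(P)$. The second is the local $\delta$-distance [7]. The third is the largest condition number. By Cramer's rule, the fourth is the largest factor by which one exchange can multiply $|\det A_J|$.

Dyer and Frieze [3] gave a polynomial diameter bound for totally unimodular systems. Bonifas et al. [4] improved it by a volume growth argument, and constructive bounds in terms of $\delta$ followed [5, 6]. The best bounds we know that do not depend on $b$ come from Dadush and Hähnle [7]. If every vertex normal cone contains a ball of radius $\tau$ centered on the unit sphere, they prove

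$$D(P)\le \frac{8n}{\tau}\Big(1+\log\frac1\tau\Big).\tag{2}$$

This gives $O(n^2\delta^{-1}\log(n/\delta))$. It also gives $O(n^3\Delta^2\log(n\Delta))$ for integer matrices with all minors bounded by $\Delta$. For bounded polytopes with integer data, Narayanan, Shah and Srivastava [8] obtain a bound quadratic in $n$, with a logarithmic factor that involves the size of $b$. Relations between these parameters and determinant ratios are studied in [9].

Our results are as follows.

1) We prove $D=O(n\chi\log(n\chi))$. This saves a factor $\sqrt n$ over (2) and is optimal up to the logarithm. It gives $D=O(n\varepsilon^{-1/2}\log(n/\varepsilon))$ for the test of [1].

2) We remove the logarithm from (2). The resulting bounds $O(n/\tau)$ and $O(n^2/\delta)$ are optimal for unbounded polyhedra when $\tau\le1/(4n\lceil\sqrt n\rceil)$ and $\delta\le 1/(4\lceil\sqrt n\rceil)$, respectively.

3) We prove $D=O(n^2\kappa\log(2+2\log(m/n)))$. For totally unimodular systems this is $O(n^2\log\log n)$, against Balinski's lower bound of order $n^2$ [10].

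4) For $\delta$ in the range above, a feasible method that keeps $n-r$ constraints active along each step can need $\Omega(n^2/(\delta r^2))$ steps. One inequality constrained sub-problem solves the same instance.

The algorithm of [1] may release many constraints at once, so 4) restricts a class of working-set rules and does not cover that algorithm. For the threshold $\varepsilon$ itself, our upper and lower bounds can differ by a factor of order $\sqrt n$, up to logarithms.

Section II describes the normal cones. Section III treats the condition number by refining the random path of [7]. Section IV refines the volume growth method of [4]. Section V contains the examples. Throughout, $C$ and $c$ denote positive absolute constants, $|\cdot|$ is the Euclidean norm, and logarithms are natural unless a base is shown.

## II. Description of the Normal Cones

Unless stated otherwise, we make two assumptions.

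**H2.1** $n\ge2$, $P\ne\emptyset$, and the vectors $a_j$ are nonzero and span $R^n$.

**H2.2** At every point of $P$, the active normals are linearly independent.

The normal cone of the vertex with working set $J$ is $N_J=A_JR^n_+$. These cones cover the convex cone $\Sigma$ generated by all the $a_j$, and any two meet in a common face. A common facet of two of them is called a *wall*. Two cones share a wall exactly when their vertices are adjacent.

Let $\|\cdot\|$ be a norm with unit ball $B$. We call $P$ *$\tau$-wide* for this norm if each $N_J$ contains a set $u+\tau B$ with $\|u\|\le1$. Necessarily $\tau\le1$, since $0$ is not an interior point of $N_J$.

**Lemma 2.1** Let the normals be unit vectors, and let $\varepsilon,\delta,\chi$ be the measures of $P$.

1) $\chi\le2/\sqrt\varepsilon$.

2) For the Euclidean norm, $P$ is $\tau$-wide for each of the values

$$\tau=\frac\delta n,\qquad \tau=\frac1{\chi\sqrt n},\qquad \tau=\Big(12n\log\frac2\varepsilon+\frac4\varepsilon\Big)^{-1/2}.$$

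Part 1) is from [11], and the value $\delta/n$ is from [7].

**Proof.** Fix $J$, and let $\theta_1\ge\dots\ge\theta_n$ be the eigenvalues of $G_J$. Their sum is $n$.

1) The $n$ numbers $\theta_1/2,\theta_1/2,\theta_2,\dots,\theta_{n-1}$ have sum at most $n$, so their product is at most $1$. Hence $(\theta_1/\theta_n)\det G_J\le4$.

2) Let $y_i^T$ be the rows of $A_J^{-1}$. Then $|y_i|^2=\det G_{J\setminus i}/\det G_J$. Put $w=\sum_{i\in J}|y_i|a_i$. For $|z|\le1$ we have $y_i^T(w+z)\ge0$, so $N_J$ contains the ball of radius $1/|w|$ about $w/|w|$. Moreover,

$$|w|\le n/\delta,\qquad |w|^2\le\theta_1\sum_i\theta_i^{-1}\le n\chi^2 .$$

This gives the first two values.

For the third, let $\psi(\theta)=\theta-1-\log\theta\ge0$, so that $\sum_i\psi(\theta_i)\le\log(1/\varepsilon)$. Since $\psi(\theta)\ge\theta/2-\log2$, we have $\theta_1\le2\log(2/\varepsilon)$. If $\theta_i<1/6$, then $i\neq1$ and $e^{\psi(\theta_i)}\ge1/(e\theta_i)>2$. A sum of numbers greater than $2$ is at most their product. Therefore

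$$\theta_1\sum_{\theta_i<1/6}\theta_i^{-1}\le \frac{e\,\theta_1e^{-\psi(\theta_1)}}{\varepsilon}=\frac{\theta_1^2e^{2-\theta_1}}{\varepsilon}\le\frac4\varepsilon .$$

The other eigenvalues contribute at most $6n\theta_1\le12n\log(2/\varepsilon)$. ∎

## III. The Condition Number and the Determinant Threshold

As in [5, 7], we follow a randomly shifted line through the normal cones. The improvement comes from estimating the crossings in each cone with a vector adapted to the direction of the line.

**Theorem 3.1** For unit normals, $D(P)\le2n\chi\,(1+\log(\chi\sqrt n))$.

**Proof.** Let $X$ have density $\rho\,1_\Sigma$, where $\rho(\xi)$ is proportional to $e^{-|\xi|^2/2}$. Since $\Sigma$ is a cone, $E|X|^2=n$. Fix a vertex working set $J_0$ and put $\tau=1/(\chi\sqrt n)$. By Lemma 2.1, $N_{J_0}$ contains the ball of radius $\tau$ about some $u$ with $|u|\le1$.

Consider the half-line $X+su$, $s\ge0$. It stays in $\Sigma$, and it lies in $N_{J_0}$ for $s\ge|X|/\tau$. Almost surely it avoids all faces of codimension at least two and lies in no hyperplane spanned by a facet. The cones it visits then form a path from the cone containing $X$ to $N_{J_0}$. Let $Z$ be the length of this path.

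Let $F_i$, $i\in J$, be the facets of $N_J$, with outer unit normals $\nu_i=-y_i/|y_i|$. The change of variables $(\xi,s)\mapsto\xi-su$ on each facet gives

$$EZ=\int_0^\infty\sum_J\Phi_J(s)\,ds,\qquad \Phi_J(s)=\sum_{i\in J}(u^T\nu_i)^+\int_{F_i\cap(su+\Sigma)}\rho(\xi-su)\,d\xi .\tag{3}$$

Put $\eta=A_J^{-1}u$, let $\eta^-=\max(-\eta,0)$ componentwise, and define

$$w_J=A_J\eta^-\in N_J .$$

Then $(u^T\nu_i)^+=\eta_i^-/|y_i|=-w_J^T\nu_i$.

Apply the divergence theorem to the field $\rho(\xi-su)w_J$ on the polyhedron $R_J=N_J\cap(su+\Sigma)$. The vector $w_J$ is a recession direction of $R_J$, so the inward flux through every facet of $R_J$ is nonnegative. The facets contained in the $F_i$ contribute $\Phi_J(s)$. Hence

$$\Phi_J(s)\le\int_{R_J}w_J^T(\xi-su)\,\rho(\xi-su)\,d\xi\le E\big[\,|X|\,|w_J|\,1_{\{X+su\in N_J\}}\big].\tag{4}$$

Always $|\eta^-|\le\|A_J^{-1}\|_2$. If $X+su\in N_J$, then $A_J^{-1}X+s\eta\ge0$, so also $|\eta^-|\le\|A_J^{-1}\|_2|X|/s$. On this event, therefore,

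$$|w_J|\le\chi\min\{1,|X|/s\}.$$

Finally, $w_{J_0}=0$, so there is no contribution when $s>|X|/\tau$. From (3) and (4),

$$EZ\le\chi\,E\Big[|X|\int_0^{|X|/\tau}\min\{1,|X|/s\}\,ds\Big]=n\chi\Big(1+\log\frac1\tau\Big).$$

Use the same $X$ for two given vertices and join the two paths. For some value of $X$, the total length is at most twice this bound. ∎

**Corollary 3.2** Let the normals be unit vectors.

1) If $\varepsilon(P)\ge\varepsilon$, then $D(P)\le4n\varepsilon^{-1/2}\big(1+\log(2\sqrt{n/\varepsilon})\big)$.

2) If every vertex matrix $A_J$ has smallest singular value at least $\sigma$, then $D(P)\le2n^{3/2}\sigma^{-1}(1+\log(n/\sigma))$.

**Proof.** Use $\chi\le2/\sqrt\varepsilon$ for 1) and $\chi\le\sqrt n/\sigma$ for 2). ∎

## IV. The Rate of Volume Growth

Following [4], we measure how fast a ball in the graph gains volume. Two changes give the new bounds. We use isoperimetric inequalities that become stronger for small sets, and we choose the norm to suit the constraints.

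Fix a norm with unit ball $B$ and dual norm $\|\cdot\|_*$, and put $K=\Sigma\cap B$. For a union $S$ of normal cones and a wall $F$ with Euclidean unit normal $\nu_F$, define

$$v(S)=\frac{\operatorname{vol}(S\cap B)}{\operatorname{vol}K},\qquad h(F)=\frac{\|\nu_F\|_*\operatorname{vol}_{n-1}(F\cap B)}{\operatorname{vol}K}.$$

Let $h(S)$ be the sum of $h(F)$ over the walls that separate a cone of $S$ from a cone not in $S$.

For part of the argument we need an additional hypothesis on the norm.

**H4.1** There is $\beta\ge1$ such that, for all $\xi,\zeta$,

$$\Big\|\frac{\xi+\zeta}2\Big\|^2+\frac1\beta\Big\|\frac{\xi-\zeta}2\Big\|^2\le\frac{\|\xi\|^2+\|\zeta\|^2}2 .$$

The Euclidean norm satisfies H4.1 with $\beta=1$. For $1<q\le2$, the $\ell_q$ norm satisfies it with $\beta=1/(q-1)$ [13].

We also use the following result of Milman and Sodin [12]. Let $\mu=e^{-g}d\xi$ be a probability measure, where $g$ may equal $+\infty$ outside a convex set. Suppose that on this set

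$$\tfrac12\big(g(\xi)+g(\zeta)\big)-g\big(\tfrac12(\xi+\zeta)\big)\ge\alpha\|\xi-\zeta\|^2 .$$

Then every Borel set $S$ with $0<\mu(S)\le1/2$ satisfies

$$\liminf_{t\downarrow0}\frac{\mu(S+tB)-\mu(S)}t\ge c\sqrt\alpha\;\mu(S)\sqrt{\log(1/\mu(S))}.\tag{5}$$

**Lemma 4.1** If $P$ is $\tau$-wide, then $h(N_J)\le(n/\tau)\,v(N_J)$ for every vertex.

**Proof.** Let $u+\tau B\subseteq N_J$ with $\|u\|\le1$. For each wall $F$ of $N_J$, form the pyramid with apex $u$ and base $F\cap B$. Its Euclidean height is at least $\tau\|\nu_F\|_*$. These pyramids lie in $N_J\cap B$ and have disjoint interiors. Adding their volumes proves the claim. ∎

**Lemma 4.2** Let $S$ be a nonempty union of normal cones, and put $v=v(S)$.

1) For every norm, $h(S)\ge\frac n4\,v\,(v^{-1/n}-1)$.

2) If H4.1 holds and $v\le1/2$, then $h(S)\ge c_0\,v\sqrt{n\log(1/v)/\beta}$, where $c_0\in(0,1]$ is an absolute constant.

**Proof.** Let $S'$ be the union of the other normal cones. The set $S\cap S'$ consists of the walls counted in $h(S)$ and finitely many cones of dimension at most $n-2$. Every segment from $S$ to $\Sigma\setminus S$ meets $S\cap S'$.

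1) Put $T=S\cap B$ and $T_t=(1-t)T+tK\subseteq K$. Each point of $T_t$ is within norm distance $2t$ of $T$. Hence

$$T_t\setminus T\subseteq(S\cap S'\cap B)+2tB .$$

For a wall $F$, the volume of $(F\cap B)+2tB$ is $4t\|\nu_F\|_*\operatorname{vol}_{n-1}(F\cap B)+O(t^2)$. The smaller cones contribute $O(t^2)$. By the Brunn–Minkowski inequality,

$$\big((1-t)v^{1/n}+t\big)^n\le\frac{\operatorname{vol}T_t}{\operatorname{vol}K}\le v+4t\,h(S)+O(t^2).$$

Compare the terms of first order in $t$.

2) Let $\mu$ have density proportional to $e^{-\|\xi\|^2/2}$ on $\Sigma$. By H4.1, inequality (5) applies with $\alpha=1/(8\beta)$. For every $k$-dimensional cone $F$,

$$\int_Fe^{-\|\xi\|^2/2}d\xi=2^{k/2}\,\Gamma(k/2+1)\operatorname{vol}_k(F\cap B).$$

Thus $\mu(S)=v$. Also, $\Sigma\cap(S+tB)\setminus S$ lies in $(S\cap S')+tB$. The left side of (5) is therefore at most

$$2h(S)\,\frac{\Gamma((n+1)/2)}{\sqrt2\,\Gamma(n/2+1)}\le\frac{2h(S)}{\sqrt n},$$

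where we used the log-convexity of $\Gamma$. The claim follows. ∎

**Theorem 4.3** Suppose that $P$ is $\tau$-wide for some norm. Then

$$D(P)\le C\,\frac n\tau\log(2n).$$

If the norm satisfies H4.1, then also

$$D(P)\le C\,\frac n\tau\log(2\beta).$$

**Proof.** Fix a vertex. Let $S_k$ be the union of the normal cones of the vertices within distance $k$ of it. Put $v_k=v(S_k)$ and $\ell_k=\log(1/v_k)$. Every wall counted in $h(S_k)$ belongs to a cone added at step $k+1$. By Lemma 4.1,

$$v_{k+1}\ge v_k+\frac\tau n\,h(S_k).$$

Since $\log(1+t)\ge t/2$ on $[0,1]$, it follows that

$$\ell_k-\ell_{k+1}\ge\frac{\tau\varphi}{2n}\qquad\text{whenever}\quad 0\le\varphi\le\min\Big\{\frac{h(S_k)}{v_k},\ \frac n\tau\Big\}.\tag{6}$$

We count the steps until $v_k>1/2$, in two stages.

*Stage 1: $\ell_k\ge n$.* Put $r_k=v_k^{1/n}\le1/e$. The set $S_0\cap B$ contains $(u+\tau B)/2$, so $r_k\ge r_0\ge\tau/2$. By Lemma 4.2 1), we may take $\varphi=n/(7r_k)$ in (6). Then

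$$r_{k+1}=r_k\,e^{(\ell_k-\ell_{k+1})/n}\ge r_k+\frac\tau{14n}.$$

This stage therefore lasts at most $7n/\tau$ steps.

*Stage 2: $\log2\le\ell_k<n$.* Put $U_i=n2^{-i}$ for $i\ge0$, and consider the steps with $U_i/2<\ell_k\le U_i$. Only indices $i\le\log_2(2n)$ occur.

By Lemma 4.2 1) and $e^t-1\ge t$, we may take $\varphi=U_i/8$ in (6). The number of these steps is then at most $1+8n/\tau$. Summing over $i$ gives $C(n/\tau)\log(2n)$.

Under H4.1, Lemma 4.2 2) also permits $\varphi=c_0\sqrt{nU_i/(2\beta)}$. The number of steps for the index $i$ is then at most

$$1+\frac n\tau\min\Big\{8,\ c_0^{-1}\sqrt{2\beta\,2^{-i}}\Big\}.$$

Use the first entry of the minimum for $i\le\log_2\beta$ and the second for larger $i$, where it forms a geometric series. The terms equal to $1$ add up to $O(n)$. The total is at most $C(n/\tau)\log(2\beta)$.

Two unions of normal cones, each with $v>1/2$, have a cone in common. So twice the number of steps bounds $D(P)$. ∎

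This proof does not use that the normal cones are simplicial. It applies to every full-dimensional pointed polyhedron, as (2) does.

**Corollary 4.4** If $P$ is $\tau$-wide for the Euclidean norm, then $D(P)\le Cn/\tau$. In particular, for unit normals,

$$D(P)\le\frac{Cn^2}{\delta(P)},\qquad D(P)\le Cn\Big(n\log\frac2{\varepsilon(P)}+\frac1{\varepsilon(P)}\Big)^{1/2}.$$

**Proof.** Take $\beta=1$ in Theorem 4.3 and apply Lemma 2.1. ∎

For the measure $\kappa$, we build the norm from the constraint matrix.

**Theorem 4.5** For any scaling of the normals,

$$D(P)\le C\,n^2\kappa(P)\,\min\Big\{\log(2n),\ \log\Big(2+2\log\frac mn\Big)\Big\}.$$

**Proof.** Let $A=(a_1,\dots,a_m)$ and $\kappa=\kappa(P)$. For $2\le p\le\infty$ and $1/p+1/q=1$, define

$$\|\xi\|=\min\{\|z\|_q\mid Az=\xi\}.$$

For a vertex working set $J$, the vector $u=n^{-1/q}\sum_{i\in J}a_i$ has $\|u\|\le1$, and all coordinates of $A_J^{-1}u$ equal $n^{-1/q}$. By Hölder's inequality,

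$$|(A_J^{-1}\xi)_i|\le\kappa\,m^{1/p}\|\xi\|\qquad(i\in J).$$

So $P$ is $\tau$-wide with

$$\tau^{-1}=\kappa\,n^{1/q}m^{1/p}=\kappa\,n\,(m/n)^{1/p}.$$

The choice $p=\infty$ and the first bound of Theorem 4.3 give the factor $\log(2n)$.

Now take $p=2+\log(m/n)$, so that $\tau^{-1}\le e\kappa n$. Given $\xi$ and $\zeta$, choose preimages $z,z'$ of least $\ell_q$ norm. Then $\|(\xi\pm\zeta)/2\|\le\|(z\pm z')/2\|_q$. Hence our norm inherits H4.1 from $\ell_q$, with $\beta=p-1=1+\log(m/n)$. The second bound of Theorem 4.3 completes the proof. ∎

**Corollary 4.6** Let $P$ satisfy H2.1, but not necessarily H2.2, and let $b$ be any real vector.

1) If $A$ is integral and its $n\times n$ minors have absolute value at most $\Delta$, then Theorem 4.5 holds with $\Delta$ in place of $\kappa(P)$. In particular, $D(P)=O(n^2\Delta\log n)$.

2) If $A$ is totally unimodular, then $D(P)=O(n^2\log\log n)$.

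**Proof.** Add a sufficiently small generic positive vector to $b$. The new polyhedron $P'$ satisfies H2.2, and each of its vertex working sets defines a vertex of $P$. Every vertex of $P$ arises in this way, as one sees by optimizing a linear function that exposes it. Adjacent working sets share $n-1$ independent constraints, so they define equal or adjacent vertices of $P$. Thus $D(P)\le D(P')$.

Cramer's rule gives $\kappa(P')\le\Delta$, which proves 1). For 2), first keep only the tightest constraint for each normal. A totally unimodular matrix with $n$ rows has at most $n^2+n$ distinct nonzero columns [14]. So $m/n\le n+1$, and 1) applies with $\Delta=1$. ∎

Dual transportation polyhedra with $s$ sources and $t$ sinks are totally unimodular and have dimension $s+t-1$. Their diameter can equal $(s-1)(t-1)$ [10]. So the bound in 2) is within a factor $O(\log\log n)$ of the best possible.

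## V. Examples and Lower Bounds

The main example uses Freudenthal's triangulation of an alcoved polytope [15]. We choose a long, narrow polytope and rescale it so that its triangulation has a large $\delta$-distance.

**Theorem 5.1** For all integers $n\ge3$ and $L\ge1$, there is an unbounded polyhedron $P$ satisfying H2.1 and H2.2, with vertices $x'$ and $x''$, that has the following properties.

1) $\kappa(P)\le L+1$.

2) If $L\ge\sqrt n$, then $\delta(P)\ge1/(4L)$ after a linear change of variables and normalization of the constraints.

3) Let $1\le r<n$. Suppose that $x'=x^0,x^1,\dots,x^M=x''$ are feasible, and that consecutive points have at least $n-r$ active constraints in common. Then

$$M\ge\frac{2L}{r(r+1)}\Big\lfloor\frac{(n-1)^2}4\Big\rfloor .$$

In particular, $D(P)\ge L\lfloor(n-1)^2/4\rfloor$.

**Proof.** Put $d=n-1$, $U=\{1,\dots,\lfloor d/2\rfloor\}$ and $V=\{1,\dots,d\}\setminus U$. Define

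$$Q=\{z\in R^d\mid 0\le z_i\le L,\ |z_i-z_l|\le1\ \ (i,l\in U),\quad 0\le z_j\le1\ \ (j\in V)\}.$$

The hyperplanes $z_i=k$ and $z_i-z_l=k$, with $1\le i,l\le d$, $i\ne l$ and $k\in\mathbb Z$, cut $Q$ into simplices with integer vertices. Each simplex has the form

$$1\ge z_{\pi(1)}-k_1\ge\dots\ge z_{\pi(d)}-k_d\ge0$$

for a permutation $\pi$ and integers $k_1,\dots,k_d$. Each of its barycentric coordinates is therefore one of the functions

$$\pm(z_i-k),\qquad\pm(z_i-z_l-k).\tag{7}$$

Such a coordinate vanishes somewhere on $Q$, so $|k|\le L$.

Let $\Psi(z)$ be the sum of the distances from $z$ to those hyperplanes of the family that meet $Q$. This convex function is affine on each simplex. It is strictly greater than that affine piece on the rest of $Q$. Put

$$P=\{(x_0,x)\in R\times R^d\mid x_0+z^Tx\le\Psi(z)\ \text{ for all } z\in Q\cap\mathbb Z^d\}.$$

The points of $P$ are the affine minorants of $\Psi$ on $Q$, and its vertices are the affine pieces of $\Psi$. The active normals at a vertex are the $n$ vectors $(1,z)$, where $z$ runs over the vertices of the corresponding simplex. Every active set is contained in that of a vertex, so H2.2 holds.

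1) The coordinates of $(1,z)$ in a vertex basis are the values at $z$ of functions (7). Each vanishes somewhere on $Q$ and varies by at most $L+1$ over $Q$.

2) On the space of normals $(t,z)$, use the coordinates

$$t,\qquad \frac{z_1}L,\qquad\frac{z_i-z_1}{\sqrt d}\ \ (i\in U\setminus\{1\}),\qquad\frac{z_j}{\sqrt d}\ \ (j\in V).$$

In these coordinates every constraint normal has length at most $\sqrt3$. The rows of an inverse vertex matrix are the functions (7), with $k$ replaced by $kt$. Such a row has coefficients of size at most $L$ on the first two coordinates. It has at most two other nonzero coefficients, each of size $\sqrt d$. After the normals are scaled to unit length, the row has length at most $\sqrt{6(L^2+d)}<4L$. Hence $\delta(P)\ge1/(4L)$.

3) Choose points $z',z''\in Q$ on none of the hyperplanes, with

$$z_i'\in(0,\tfrac14),\quad z_i''\in(L-\tfrac14,L)\quad(i\in U),\qquad z_j',z_j''\in(\tfrac14,\tfrac12)\quad(j\in V).$$

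Let $x'$ and $x''$ correspond to their simplices. These simplices are separated by all the hyperplanes $z_i-z_j=k$ with $i\in U$, $j\in V$ and $0\le k<L$. There are $L\lfloor d^2/4\rfloor$ of them.

For each $x^k$, choose a vertex whose active set contains that of $x^k$, and let $T_k$ be its simplex. Then $T_k$ and $T_{k+1}$ share a face of codimension at most $r$. Every hyperplane that separates them contains this face.

View the normals $e_i$ and $e_i-e_l$ as the edges $\{0,i\}$ and $\{i,l\}$ of a graph on $\{0,\dots,d\}$. The hyperplanes containing the face give a simple graph of rank at most $r$, which has at most $r(r+1)/2$ edges. So one step crosses at most that many hyperplanes. ∎

To interpret 3), take $f(x)=\frac12|x-x''-w|^2$, with $w$ in the interior of the normal cone at $x''$. The inequality constrained SQP sub-problem with the identity matrix returns $x''$ at once. Every feasible method that starts at $x'$ and keeps $n-r$ constraints active along each step needs at least the stated number of steps to reach $x''$.

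**Corollary 5.2** Let $n\ge3$, and consider all polyhedra satisfying H2.1 and H2.2. In 1)–3), the normals are unit vectors.

1) If $\delta\le1/(4\lceil\sqrt n\rceil)$, the largest diameter with $\delta(P)\ge\delta$ is $\Theta(n^2/\delta)$.

2) If $\tau\le1/(4n\lceil\sqrt n\rceil)$, the largest diameter of a Euclidean $\tau$-wide polyhedron is $\Theta(n/\tau)$.

3) If $\sigma\le1/(4\sqrt n\lceil\sqrt n\rceil)$, diameter $\Omega(n^{3/2}/\sigma)$ occurs under the hypothesis of Corollary 3.2 2).

4) If $\kappa\ge2$, diameter $\Omega(n^2\kappa)$ occurs with $\kappa(P)\le\kappa$.

**Proof.** The upper bounds in 1) and 2) are Corollary 4.4. For the lower bound in 1), take $L=\lfloor1/(4\delta)\rfloor$ in Theorem 5.1. For 2), use this example with $\delta=n\tau$ and apply Lemma 2.1. For 3), use it with $\delta=\sigma\sqrt n$, noting that $\|A_J^{-1}\|_2\le\sqrt n/\delta$. For 4), take $L=\lfloor\kappa\rfloor-1$. ∎

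**Theorem 5.3** Let $n\ge2$. There are polyhedra with unit normals, satisfying H2.1 and H2.2, with the following properties.

1) For any $\chi\ge1$: $\chi(P)\le\chi$ and $D(P)\ge\lfloor n/2\rfloor\chi$. This example is bounded.

2) For any $\varepsilon\in(0,1]$: $\varepsilon(P)\ge\varepsilon$ and $D(P)\ge c\,(n+\sqrt{n/\varepsilon})$.

**Proof.** 1) Take the product of $\lfloor n/2\rfloor$ regular $s$-gons, with one more interval if $n$ is odd, where $s=\max\{4,\lfloor\pi\chi\rfloor\}$. Its condition number is $\cot(\pi/s)\le\chi$. Each polygon has diameter $\lfloor s/2\rfloor\ge\chi$, and diameters add in a product.

2) The cube has $\varepsilon(P)=1$ and $D(P)=n$. This settles the case $\varepsilon>1/(en)$.

Otherwise put $\gamma=\sqrt{e\varepsilon}$ and $L=\lfloor1/(\gamma\sqrt n)\rfloor\ge1$. For $i<n$, choose a concave piecewise linear function $\psi_i$ on $R$ with successive slopes $0,-\gamma,\dots,-L\gamma$. Choose all $(n-1)L$ breakpoints to be distinct, and put

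$$P=\{x\in R^n\mid x_i\le\psi_i(x_n),\ i<n\}.$$

The normals are $e_i+j\gamma e_n$ with $0\le j\le L$. There is exactly one vertex for each breakpoint, and the bounded edges join consecutive breakpoints. Thus $D(P)=(n-1)L-1$.

Each vertex matrix has determinant $\pm\gamma$, and each normal has squared length at most $1+1/n$. After normalization,

$$\varepsilon(P)\ge\gamma^2(1+1/n)^{-n}\ge\varepsilon .$$

Since $L\ge1/(2\gamma\sqrt n)$, the larger of this diameter and that of the cube has the required order. ∎

Table I collects the bounds, with absolute constants omitted. We write $E=(n\log(2/\varepsilon)+1/\varepsilon)^{1/2}$. For $\chi$ and $\varepsilon$, the earlier bound is (2) combined with Lemma 2.1. The lower bounds for $\delta$ and $\tau$ hold in the ranges of Corollary 5.2.

TABLE I. BOUNDS ON THE NUMBER OF EXCHANGES

| Hypothesis | Bound from [7] | New upper bound | Lower bound |
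|---|---|---|---|
| Gram determinant $\varepsilon$ | $nE\log(n/\varepsilon)$ | $n\min\{E,\ \varepsilon^{-1/2}\log(n/\varepsilon)\}$ | $n+\sqrt{n/\varepsilon}$ |
| Condition number $\chi$ | $n^{3/2}\chi\log(n\chi)$ | $n\chi\log(n\chi)$ | $n\chi$ |
| Local distance $\delta$ | $n^2\delta^{-1}\log(n/\delta)$ | $n^2/\delta$ | $n^2/\delta$ |
| Euclidean width $\tau$ | $n\tau^{-1}\log(2/\tau)$ | $n/\tau$ | $n/\tau$ |
| Total unimodularity | $n^3\log n$ | $n^2\log\log n$ | $n^2$ [10] |

## VI. Conclusion

For linear constraints, a determinant test on the vertex working sets bounds the number of exchanges between them, independently of the right-hand side. For the ratio test with $\delta\le1/(4\lceil\sqrt n\rceil)$, the worst case over pointed polyhedra is $\Theta(n^2/\delta)$. For the condition number it is determined up to a logarithm, and for totally unimodular systems up to a factor $\log\log n$.

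For the test used in [1], the exponent $1/2$ of $1/\varepsilon$ is optimal, but we have not determined the accompanying power of $n$. Our paths need not decrease a given objective, and nonlinear constraints are not covered.

## References

[1] Z. Luo, G. Chen, S. Luo and Z. Zhu. "Improved feasible SQP algorithm for nonlinear programs with equality constrained sub-problems", Journal of Computers, vol. 8 (6), pp. 1496–1503, 2013.

[2] P. Spellucci. "An SQP method for general nonlinear programs using only equality constrained subproblems", Mathematical Programming, vol. 82, pp. 413–448, 1998.

[3] M. Dyer and A. Frieze. "Random walks, totally unimodular matrices, and a randomised dual simplex algorithm", Mathematical Programming, vol. 64, pp. 1–16, 1994.

[4] N. Bonifas, M. Di Summa, F. Eisenbrand, N. Hähnle and M. Niemeier. "On sub-determinants and the diameter of polyhedra", Discrete & Computational Geometry, vol. 52, pp. 102–115, 2014.

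[5] T. Brunsch and H. Röglin. "Finding short paths on polytopes by the shadow vertex algorithm", Proceedings of ICALP, 2013.

[6] F. Eisenbrand and S. Vempala. "Geometric random edge", Mathematical Programming, vol. 164, pp. 325–339, 2017.

[7] D. Dadush and N. Hähnle. "On the shadow simplex method for curved polyhedra", Discrete & Computational Geometry, vol. 56, pp. 882–909, 2016. arXiv:1412.6705.

[8] H. Narayanan, R. Shah and N. Srivastava. "A spectral approach to polytope diameter", Proceedings of ITCS, 2022.

[9] M. Bludov, D. Gribanov, M. Klimenko, A. Kupavskii, Z. Lángi, A. Rogozin and V. Voronov. "On the vertices of Δ-modular polyhedra", arXiv:2506.12774, 2025.

[10] M. L. Balinski. "The Hirsch conjecture for dual transportation polyhedra", Mathematics of Operations Research, vol. 9, pp. 629–633, 1984.

[11] H. W. Guggenheimer, A. S. Edelman and C. R. Johnson. "A simple estimate of the condition number of a linear system", College Mathematics Journal, vol. 26, pp. 2–5, 1995.

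[12] E. Milman and S. Sodin. "An isoperimetric inequality for uniformly log-concave measures and uniformly convex bodies", Journal of Functional Analysis, vol. 254, pp. 1235–1268, 2008.

[13] K. Ball, E. A. Carlen and E. H. Lieb. "Sharp uniform convexity and smoothness inequalities for trace norms", Inventiones Mathematicae, vol. 115, pp. 463–482, 1994.

[14] I. Heller. "On linear systems with integral valued solutions", Pacific Journal of Mathematics, vol. 7, pp. 1351–1364, 1957.

[15] T. Lam and A. Postnikov. "Alcoved polytopes, I", Discrete & Computational Geometry, vol. 38, pp. 453–478, 2007.
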